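# The Decoy Limiter: When Can Manipulation Resistance Protect Every Target?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An influence limiter caps the damage a fake rater can do, as measured by a loss function that the system picks. We ask when the cap can hold for every bounded proper loss at once, so that a user is protected whatever he does with the predictions. With $K$ labels, the answer is a rank condition. Consider $T$ independent items from a fixed finite model, rated in a fixed order by $N$ honest raters who never rule out a label. If the posteriors after $j$ raters do not span $\mathbb R^K$, any limiter with constant expected damage per identity must still predict the prior after those raters, on all but $O(\sqrt{T\log T})$ items in expectation. If they do span, a randomized limiter that knows only the prior, $N$ and $T$ loses $\tilde O(N\sqrt T)$ in squared error. Its damage bound holds for arbitrary ratings and labels. No smaller exponent works for all $N$: for $K\ge3$ and $N\ge2$, some spanning model forces a loss of order $T^{(2^{N-1}-1)/(2^N-1)}$.

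**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Recommender systems, sybils, proper scoring rules, information loss

## 1. INTRODUCTION

People consult a recommender in order to make decisions. One person will see any film that he probably won't hate, while another goes out only for a likely masterpiece. The system knows neither rule. A defense against fake raters is useful to such people only if it limits the harm done to their decisions.

The Influence Limiter of Resnick and Sami [13] guarantees that no identity adds more than $e^{-\lambda}$ to the squared error of a target's predictions. It discards only $O(\lambda)$ information from an honest rater. However, an attacker can earn reputation where accuracy is worthless to the target, and spend it where he makes his decision.

For example, let the prior probability of HI be $1/2$. The target gains $0.4$ from a HI item and loses $0.6$ from a LO item, so he consumes an item when the prediction exceeds $0.6$. An attacker who knows the labels leaves HI items alone. On LO items she alternately induces predictions of $0$ and $2/3$. Each such pair multiplies her reputation by at least $145/144$ until it reaches 1, and adds $1/18$ thereafter. She soon has full credibility, and the target then consumes half of the bad items and none of the good ones.

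We therefore call a limiter *protective* if its damage bound holds for every target at once. We ask which raters' information such a limiter can use. The question matters most when there are more than two labels, as on a five-star scale. Our answers concern honest raters in a fixed order and a fixed finite model in which no label is ever ruled out.

First, some informative raters cannot be used. Suppose the labels are LO, MID and HI, and a rater's posterior is equally likely to be $(.4,.5,.1)$ or $(.1,.5,.4)$. She knows nothing about MID. Any change in the prediction tips the decision of some target who is nearly indifferent about a bet on MID. Her record with him is then a fair random walk, which cannot stay above a fixed floor unless its steps are tiny. The same obstacle arises whenever the posteriors fail to span $\mathbb R^K$. With five-star labels, two thumbs-up/thumbs-down raters produce at most four posteriors. However informative they are, a protective limiter must almost always predict the prior until a third rater arrives.

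Second, this is the only obstacle to sublinear information loss. Once the raters so far span, our Decoy Limiter recovers almost all of their information. It does the same for every later rater, including those who add only one bit. It occasionally shows the prediction for a *different item*, and does so slightly less often after each rater. Every rater thus has some noise to remove, and removing it earns credit with every target whom she could harm.

Finally, the cost is polynomial. With at least three labels, a spanning model with two raters can force a loss of order $T^{1/3}$. Three raters can force $T^{3/7}$, and four can force $T^{7/15}$. These exponents approach the exponent $1/2$ of our algorithm.

Section 2 defines protection, Section 3 gives the algorithm, and Section 4 bounds its damage. Section 5 proves the three results above. Section 6 discusses their limits.

### 1.1 Related Work

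We take the recommending process, the measure of impact and the model of honest raters from Resnick and Sami [13]. They later showed that, for a fixed loss, an information cost logarithmic in the number of sybils is unavoidable [14]. Christiano [3] bounds manipulation in a different model, in which users interact in pairs. These guarantees concern one given measure of payoff.

A damage bound is a bound on regret to a baseline. Even-Dar *et al.* [4] and Kapralov and Panigrahy [7] obtain constant or very small regret to a baseline under a single loss. Acting only when the worst outcome is affordable, as our algorithm does, is familiar from conservative bandits [16].

Guarantees for many losses at once are studied under the names omniprediction [5] and U-calibration [8]. Chernov and Vovk [2] handle finite lists of mixable losses. For binary labels and benchmarks with finitely many values, Okoroafor *et al.* [12] obtain $\tilde O(\sqrt T)$ regret for all bounded proper losses. Hu *et al.* [6] treat more labels. These results apply to adversarial sequences, but polynomial regret gives only a polynomial damage bound. We obtain damage $e^{-\lambda}$ for all bounded proper losses and any number of labels, while measuring information loss in a stochastic model.

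The closest negative results are recent. Liu *et al.* [10] rule out sublinear regret to two real-valued benchmarks for all bounded proper losses, and show that $\tilde\Theta(T^{1/3})$ is optimal for all mixable ones. With three labels, [15] uses ties along a hyperplane to show that two benchmarks can be unlearnable. Those constructions use a growing number of distinct predictions. Ours use a fixed finite model in which omniprediction is trivial, since one can copy the honest rater. All of the difficulty comes from the damage bound.

Our decoys are a garbling in Blackwell's sense [1], of the truth-or-noise kind used by Lewis and Sappington [9]. The entropy argument in Theorem 2 is a known way to bound the variation of a martingale [11]. We have not found the rank condition, or the use of garbling to make later raters safe, in earlier work.

## 2. THE RECOMMENDING PROCESS

There are $T$ items, $K\ge2$ labels and $N$ raters, who act in the order $1,\dots,N$. A prediction is a probability vector in $\mathbb R^K$, and $p_0$ is the prior. As in [13], raters are female and the target is male.

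After rater $j$ rates an item, an underlying recommender produces a *raw prediction* $q_j$. The limiter outputs $\tilde q_j$, which is what the target would see if he asked at that point. We set $\tilde q_0=p_0$. The output $\tilde q_j$ may depend on $q_1,\dots,q_j$, on the raw predictions and labels of earlier items, and on private coins. The label $l$ is revealed before the next item. We omit the item index where possible.

### 2.1 Measuring Damage: All Loss Functions

A *loss* assigns to each prediction $p$ a vector $L(p)\in[0,1]^K$, whose entry $L(l,p)$ is the cost when the label is $l$. We require it to be measurable and proper:
$$p\cdot L(p)\le p\cdot L(p')\qquad\text{for all }p,p'.$$
Any target who has finitely many actions with payoffs in $[0,1]$, and who best-responds to the prediction, has such a loss. It is one minus his payoff.

Fix a sequence of raw predictions and labels. Rater $j$'s *impact* over the first $t$ items is
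$$\Delta_j^L(t)=\sum_{\text{items }1,\dots,t}E\big[L(l,\tilde q_{j-1})-L(l,\tilde q_j)\big],$$
where the expectation is over the limiter's coins. A limiter is **$c$-protective** if $\Delta_j^L(t)\ge-c$ for every sequence, every $j$ and $t$, and every loss $L$.

**Remark:** Randomization is necessary when $c<\frac12\min_lp_0(l)$. Consider the first time a deterministic limiter outputs some $p\ne p_0$. Choose $h$ with $\|h\|_\infty=1/2$ and $h\cdot p_0\le0<h\cdot p$. A target who is offered a bet with payoffs $h$ now accepts it, and some label costs him at least $\frac12\min_lp_0(l)$.

## 3. THE DECOY LIMITER ALGORITHM

Let $c=e^{-\lambda}$ with $\lambda\ge0$. The algorithm uses *scales* $k=1,\dots,\lceil\log_2T\rceil$, with parameters
$$\delta_k=\frac{2^{-k}}{2N},\qquad \rho_{jk}=2(N-j)\delta_k,\qquad \sigma_{jk}=\rho_{jk}+\delta_k .$$
At scale $k$, rater $j$'s raw prediction is replaced by a decoy with probability $\rho_{jk}$. It is then shrunk toward the prior by the fraction $\sigma_{jk}\le2^{-k}$. The shrinkage lies midway between her own noise level and her predecessor's.

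Finer scales are less noisy, but they earn credit more slowly. We phase them in using
$$n_k=\lceil\delta_k^{-2}\log^2T\rceil,\qquad b_0=cT^{-3},\qquad B_k(t)=\min\{1,\,b_0e^{t/n_k}\}.$$

```
DecoyLimiter(λ, N, T)
 1. On the first ⌈√T⌉ items (the pool), output p_0 after every rater.
 2. For the t-th item after the pool:
    a. For each k, toss an independent coin with success probability B_k(t).
       The scale k of the item is the largest one whose coin succeeds.
    b. For each rater j, in order:
    c.   With probability 1 − ρ_jk, let z = q_j. Otherwise let z be
         her raw prediction on a uniformly random pool item.
    d.   Her proposal is (1 − σ_jk) z + σ_jk p_0,
         or p_0 if no coin succeeded in step a.
    e.   If j is admitted, output her proposal.
         Otherwise repeat the previous output.
```
**Figure 1: The Decoy Limiter.**

Rater $j$ is *admitted* on an item if she passes two tests, neither of which looks at the coins.

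- **Rank test.** Her raw predictions on the pool span $\mathbb R^K$.
- **Solvency test.** If she is admitted, then for each possible label of this item and each loss $L$, her impact will still be at least $-c$.

The solvency test consists of $K$ linear programs of polynomial size. Only finitely many points $y$ have had positive probability of being output, and impact is linear in the vectors $L(y)$. The constraints are $L(y)\in[0,1]^K$ and $y\cdot L(y)\le y\cdot L(y')$. Every feasible solution extends to a loss: at any other prediction $p$, use a listed vector that minimizes $p\cdot L(y)$.

## 4. STRATEGIC PROPERTIES

**Assumptions:** Like [13], we measure a rater's immediate effect on the prediction. We do not charge her for misleading later raters. Attackers may know the labels and react to everything that happened on earlier items. Raw predictions and labels may not depend on the coins for the current item.

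THEOREM 1. *(Limited Damage) The Decoy Limiter is $e^{-\lambda}$-protective. In particular, any $n$ identities have total impact at least $-ne^{-\lambda}$, under every loss and at every time.*

PROOF. Admissions depend only on raw predictions and past labels. These data therefore determine the distribution of every output, and the solvency test computes the impacts exactly. An item on which $j$ is not admitted leaves her impact unchanged. An item on which she is admitted leaves it at least $-c$, whatever the label. The second claim follows by summing. □

Each item uses fresh coins, so the same bound holds for the expected total impact of an adaptive attacker.

## 5. BOUNDING THE INFORMATION LOSS

### 5.1 Honest Raters

In an *honest model*, the *type* $\omega=(q_1,\dots,q_N,l)$ of each item is drawn independently from a fixed distribution with finite support. The label has distribution $p_0$, and its conditional distribution given $q_1,\dots,q_j$ is $q_j$. This is the partition model of [13] with an ideal recommender. We also assume that all entries of every $q_j$ are positive.

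The *information loss* at position $j$ is
$$I_j=\sum_{\text{items}}E\|\tilde q_j-q_j\|_2^2 .$$
This is the extra squared error caused by limiting. In the accounting of [13], rater $j$'s informativeness exceeds her expected impact by $I_j-I_{j-1}$, up to normalization.

Position $j$ is **spanning** if the possible values of $q_j$ span $\mathbb R^K$. Each value of $q_j$ is an average of values of $q_{j+1}$, so every position after a spanning one is also spanning.

### 5.2 Raters who cannot be used

THEOREM 2. *(Rank Barrier) Fix an honest model in which position $j$ is not spanning. For every $c>0$ and every $c$-protective limiter, the expected number of items with $\tilde q_j\ne p_0$ is*
$$O\big(c\sqrt{T\log(1+T/c)}\big),$$
*where the constant depends only on the model. Hence for fixed $c$,*
$$I_j\ge T\,E\|q_j-p_0\|_2^2-O(\sqrt{T\log T}).$$

PROOF. Choose $f$ with $\|f\|_\infty=1/4$ that is orthogonal to every value of $q_j$, and hence to $p_0$. Extend it to a basis $f_1=f,f_2,\dots,f_{K-1}$ of the vectors orthogonal to $p_0$. For $\chi=\pm1$, let $S_\chi$ be the set of predictions $p$ for which the first nonzero number among $f_1\cdot p,\dots,f_{K-1}\cdot p$ has sign $\chi$. Every $p\ne p_0$ lies in $S_{+1}$ or $S_{-1}$.

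For small $\varphi>0$, offer the target a bet with payoffs
$$h=\chi\sum_{r=1}^{K-1}\varphi^{r-1}f_r-\varphi^{K-1}\mathbf 1 .$$
His loss is $L(l,p)=\frac12-h(l)\mathbb 1[h\cdot p>0]$, and he strictly prefers to decline at $p_0$. As $\varphi\to0$, the vector $h$ tends to $\chi f$, and the indicator tends pointwise to that of $S_\chi$.

The impacts of raters $1,\dots,j$ telescope, and their sum is at least $-jc$. By bounded convergence, on every sequence,
$$R_t:=jc+\chi\sum_{\tau\le t}\beta_\tau f(l_\tau)\ge0 ,$$
where $\beta_\tau$ is the probability, over the coins, that $\tilde q_j\in S_\chi$ on item $\tau$.

Condition on the earlier items and on $q_1,\dots,q_j$ for item $\tau$. Then $\beta_\tau$ is fixed, while $f(l_\tau)$ has mean zero and variance bounded below by a positive constant. Thus $R_t$ is a martingale with mean $jc$. The vector $f$ has entries of both signs, and $R_\tau\ge0$ must hold for every label. It follows that $\beta_\tau=O(R_{\tau-1})$.

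Let $\psi(R)=R\log R$. Since $\psi''(R)=1/R$ and $R_\tau=O(R_{\tau-1})$, Taylor's theorem gives a constant $\kappa>0$ with
$$E\psi(R_\tau)-E\psi(R_{\tau-1})\ge\kappa E[\beta_\tau^2/R_{\tau-1}],$$
where $0/0=0$. Since $R_T\le jc+T$, we have $E\psi(R_T)\le jc\log(jc+T)$. Summing over $\tau$ yields
$$\sum_\tau E[\beta_\tau^2/R_{\tau-1}]\le\kappa^{-1}jc\log(1+T/c).$$
By Cauchy–Schwarz and $\sum_\tau ER_{\tau-1}=Tjc$,
$$\sum_\tau E\beta_\tau\le jc\sqrt{\kappa^{-1}T\log(1+T/c)} .$$
Adding the bounds for the two signs proves the first claim. The second follows because $\|q_j-p_0\|_2^2\le2$. □

**Remark:** The proof needs only targets with two actions and no tie at the prior. After rescaling, both actions can also be given payoffs that increase with the number of stars. Adding the same function of the label to both payoffs changes no decision and no impact.

### 5.3 Raters who can be used

For a loss $L$, write $D(y)=L(p_0)-L(y)$ for the vector of gains from predicting $y$ instead of the prior. Properness gives
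$$y\cdot D(y)\ge y\cdot D(y'),\qquad y\cdot D(y)\ge0,\qquad p_0\cdot D(y)\le0. \tag{1}$$

A *view at noise level $\rho$* equals the item's vector $(q_1,\dots,q_j)$ with probability $1-\rho$, and is an independent copy of that vector otherwise. The next lemma shows that removing noise earns credit in proportion to the amount at stake.

LEMMA 3. *(Margin) Suppose position $j$ is spanning. There is a constant $\kappa>0$, depending only on the model, such that the following holds for all $0<\delta\le\sigma\le1/2$. Let $Y=(1-\sigma)z+\sigma p_0$, where $z$ is the last component of a view at noise level $\sigma-\delta$. Let $Y'$ be any prediction computed from a view at noise level $\sigma+\delta$. Then for every loss,*
$$E\big[L(l,Y')-L(l,Y)\big]\ge\kappa\delta\,\big(E\|D(Y)\|_\infty+E\|D(Y')\|_\infty\big).$$

PROOF. Given a view with last component $z$, put $v=(1-\sigma)z+\sigma p_0$. The distribution of $v$ does not depend on the noise level, and its mean is $p_0$. Let $\gamma=E[v\cdot D(v)]\ge0$. For each fixed prediction $y$, define
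$$s(y)=E[v\cdot D(v)-v\cdot D(y)]=\gamma-p_0\cdot D(y).$$

We first show that $s(y)\ge\kappa\|D(y)\|_\infty$. By (1), both $\gamma$ and $|p_0\cdot D(y)|$ are at most $s(y)$. Let $\pi$ be the smallest probability of a value of $q_j$. The quantities $v\cdot D(v)$ and $v\cdot D(v)-v\cdot D(y)$ are nonnegative and have means at most $s(y)$. Each is therefore at most $s(y)/\pi$, which gives $|v\cdot D(y)|\le s(y)/\pi$. Since $z=(v-\sigma p_0)/(1-\sigma)$,
$$|z\cdot D(y)|\le3s(y)/\pi$$
for every value $z$ of $q_j$. These values span $\mathbb R^K$, so the claim follows.

Given a view at noise level $\rho$, the label has distribution $(1-\rho)z+\rho p_0$. Put $\eta=\delta/(1-\sigma)\in[\delta,1]$. At level $\sigma-\delta$, this distribution is $v+\eta(v-p_0)$, and $Y=v$. Hence
$$E[L(l,p_0)-L(l,Y)]=\gamma+\eta\big(\gamma-E[p_0\cdot D(Y)]\big)=\gamma+\eta\,Es(Y).$$
At level $\sigma+\delta$, it is $(1-\eta)v+\eta p_0$. By (1),
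$$E[L(l,p_0)-L(l,Y')]\le(1-\eta)\gamma+\eta E[p_0\cdot D(Y')]=\gamma-\eta\,Es(Y').$$
Subtracting proves the lemma. □

THEOREM 4. *(Limited Information Loss) For every honest model there is a $T_0$ such that, for all $T\ge T_0$ and $\lambda\ge0$, the Decoy Limiter has*
$$I_j=O\big(N\sqrt{T(\lambda+\log T)}\,\log T\big)$$
*at every spanning position $j$. The constant in this bound is absolute.*

PROOF. In the *ideal run*, the raters at spanning positions are admitted on every item after the pool, and the others never are. We show that the actual admissions agree with these with probability $1-O(1/T)$, and then bound the loss of the ideal run. Until that last step, constants may depend on the model. We number items from the end of the pool.

*The pool.* With probability $1-o(1/T)$, each type's frequency in the pool is within a factor $1\pm1/\log T$ of its probability. Fix such a pool. The rank test then passes exactly at the spanning positions.

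*Expected impact.* Fix a spanning position $j$ and a loss. Let $X_k(\omega)$ be $j$'s impact in the ideal run on an item of type $\omega$ and scale $k$, averaged over the decoys. Let $W_k\le1$ be the maximum of $\|D(y)\|_\infty$ over the possible values $y$ of $\tilde q_j$ and $\tilde q_{j-1}$ at that scale. Then $|X_k|\le2W_k$.

Suppose first that decoys were exact independent copies. Then $\tilde q_j$ is the prediction $Y$ of Lemma 3, with $\sigma=\sigma_{jk}$ and $\delta=\delta_k$. The prediction $\tilde q_{j-1}$ is either $p_0$ or computed from a view at level $\rho_{j-1,k}=\sigma_{jk}+\delta_k$. So the lemma applies.

Drawing the decoys from the pool instead changes the expected impact by at most
$$\frac{2N\delta_k}{\log T}\big(E\|D(Y)\|_\infty+E\|D(Y')\|_\infty\big).$$
For large $T$, this is at most half of the margin. Each possible value of $Y$ and $Y'$ has probability bounded below by a constant, so
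$$EX_k\ge\kappa'\delta_kW_k \tag{2}$$
for a constant $\kappa'>0$ that does not depend on the loss.

*The schedule.* Item $t$ has scale $k$ with probability
$$b_k(t)=B_k(t)\prod_{k'>k}(1-B_{k'}(t)).$$
Put $A_k(t)=\sum_{\tau\le t}b_k(\tau)$ and $m_k(t)=\max_{\tau\le t+1}b_k(\tau)$. For $\tau\le n_k$ we have $b_k(\tau)\le eb_0$. For $\tau>n_k$, each of the preceding $n_k$ values is at least $b_k(\tau)/e$, because $b_k(t)e^{-t/n_k}$ is nonincreasing. Therefore
$$m_k(t)\le eb_0+eA_k(t)/n_k. \tag{3}$$

*Fluctuations.* The weights $b_k(\tau)$ are deterministic, and $\sum_{\tau\le t}b_k(\tau)^2\le m_k(t)A_k(t)$. By Hoeffding's inequality and a union bound, with probability $1-O(T^{-2})$,
$$\Big|\sum_{\tau\le t}b_k(\tau)\big(\mathbb 1[\omega_\tau=\omega]-P(\omega)\big)\Big|\le\sqrt{2m_k(t)A_k(t)\log T} \tag{4}$$
for all $k$, $t$ and $\omega$. This event does not depend on the loss or the rater.

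*Solvency.* Let $S$ be the number of types, and abbreviate $A=A_k(t)$ and $m=m_k(t)$. Give item $t+1$ any label. By (2) and (4), the contribution of scale $k$ to $j$'s impact through that item is at least
$$W_k\big[\kappa'\delta_kA-2S\sqrt{2mA\log T}-2m\big].$$
By the arithmetic–geometric mean inequality, the bracket is at least
$$\tfrac12\kappa'\delta_kA-Cm\log T/\delta_k$$
for a constant $C$. Substituting (3) and $n_k\ge\delta_k^{-2}\log^2T$, we find that for large $T$ the bracket is at least $-eCb_0\log T/\delta_k$.

Since $W_k\le1$ and $\sum_k1/\delta_k\le8NT$, the total impact is at least $-8eCNcT^{-2}\log T$. This exceeds $-c$ for large $T$. Thus every solvency test at a spanning position passes in the ideal run. By induction on items and raters, the actual run coincides with it.

*Loss of the ideal run.* At scale $k$, the expected value of $\|\tilde q_j-q_j\|_2^2$ is at most
$$2\rho_{jk}+2\sigma_{jk}^2\le4\cdot2^{-k}.$$
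The bound $4\cdot 2^{-k}$ also holds with $k=0$ when no coin succeeds. Let $\Lambda=\lambda+\log T$. The scale is surely at least $k$ once $t\ge n_k\log(1/b_0)$, and hence once $t\ge24N^24^k\Lambda\log^2T$. Item $t$ therefore costs $O(N\sqrt{\Lambda/t}\,\log T)$. Summing over $t$ gives the stated bound. The pool and the exceptional events add $O(\sqrt T)$. □

The outputs at position $j$ do not depend on later raters, so those raters may behave arbitrarily. Theorems 1, 2 and 4 together answer our question.

COROLLARY 5. *Fix $c>0$, an honest model, and a position $j$ at which $q_j$ is not constant. There are $c$-protective limiters with $I_j=o(T)$ if and only if position $j$ is spanning.*

### 5.4 The cost is polynomial

A rater who adds only one bit needs credit with targets who care about something else. She can get it only by correcting errors in the previous prediction. That prediction can contain useful errors only if its own rater had credit to spend. The next theorem follows this chain back to the first rater.

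THEOREM 6. *(Polynomial Cost) For every $K\ge3$ and $N\ge2$, there are an honest model in which every position is spanning, and a constant $\theta>0$, with the following property. For all large $T$, every $c$-protective limiter with $c\le\theta\sqrt T$ has*
$$\max_{j\le N}I_j\ge\theta\,T^{\alpha_N},\qquad\text{where}\quad\alpha_N=\frac{2^{N-1}-1}{2^N-1}.$$

PROOF. *The model.* Choose affine coordinates on the simplex, centered at an interior point $o$, and call the first two $x$ and $y$. Scale them so that all the points below are interior.

The posterior $q_1$ is uniform on $K$ affinely independent points: $o$, and $K-1$ points with $x=-1$ and $|y|\le1$. Let $H_1$ be the event $q_1=o$. Put $x_1=0$ and $x_j=x_{j-1}+2^{-j}$.

For $j\ge2$, on $H_{j-1}$, rater $j$ moves the posterior along the $x$-axis to $x_{j-1}\pm2^{-j}$ with equal probabilities. Let $H_j$ be the event that it moves to $x_j$. Off $H_{j-1}$, let $q_j=q_{j-1}$. The label is drawn from $q_N$, and $p_0=Eq_1$.

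Below, $C$ and $\kappa$ denote positive constants that depend only on this model. Probabilities and expectations for a single item are averaged over the $T$ items. Set
$$\delta=T^{-1/2},\qquad w=\delta^{1/(2^N-1)},\qquad\iota=\theta\delta w ,$$
with $\theta\le1$ to be chosen. Suppose that every $I_j$ is less than $\iota T=\theta T^{\alpha_N}$. By Markov's inequality,
$$P(\|\tilde q_j-q_j\|_2\ge\varepsilon)\le\iota/\varepsilon^2. \tag{5}$$
Define $F_j(r)=r\,P(H_j,\ |y(\tilde q_j)|>r)$.

*A family of targets.* Fix $j\ge2$ and put $d=2^{-j}$. For $\chi=\pm1$, $0<s\le1$ and $|\zeta|\le d/4$, give the target three actions whose expected payoffs are the affine functions
$$a_0=0,\qquad a_1=\chi y+s(x-x_j-\zeta),\qquad a_2=4(x_{j-1}-2d-x).$$
An affine function on the simplex is the expectation of a payoff vector, and we identify the two. The payoffs are bounded by $C$. Protection therefore bounds the damage to this target by $Cc$.

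Let $V_i$ be the expected payoff from the best action at $q_i$. Let $e_i$ be the expected shortfall from acting on $\tilde q_i$ instead. Averaging rater $j$'s damage bound over the model gives
$$e_j\le e_{j-1}+(V_j-V_{j-1})+C\theta\delta. \tag{6}$$

Off $H_{j-1}$, the posterior either has $x=-1$, or lies on the $x$-axis with $x\le x_{j-1}-4d$. In both cases $a_2$ is best by a constant margin. On $H_{j-1}$, the action $a_0$ is best at $q_{j-1}$ and at the posterior with $x=x_{j-1}-d$. At the posterior with $x=x_j$, the best payoff is $\max(0,-s\zeta)$. Hence
$$V_j-V_{j-1}=P(H_j)\max(0,-s\zeta). \tag{7}$$

On $H_{j-1}$, a prediction with $|x-x_{j-1}|\le d/4$ never selects $a_2$. It selects $a_1$ only if $|y|\ge sd/2$, with strict inequality if we break ties in favor of $a_0$, and the shortfall is then at most $s$. Every other mistake, on or off $H_{j-1}$, requires $\tilde q_{j-1}$ to be at distance at least $\kappa$ from $q_{j-1}$. By (5),
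$$e_{j-1}\le C\big(F_{j-1}(sd/2)+\iota\big). \tag{8}$$

*Useful errors are scarce.* Let $r_j=w^{2^j-1}$, so that $r_1=w$ and $r_j=wr_{j-1}^2$. We claim that
$$F_j(r_j)\le C\theta\delta\qquad\text{for }1\le j\le N-1. \tag{9}$$
For $j=1$, (5) gives $F_1(w)\le C\iota/w=C\theta\delta$.

For the inductive step, take $s=2r_{j-1}/d$ and $\zeta=\varepsilon=dwr_{j-1}/4$. These choices are allowed for large $T$, and they give $2s\varepsilon=r_j$. By (6), (7), (8) and the induction hypothesis, $e_j\le C\theta\delta$ for both signs $\chi$.

On $H_j$, a prediction with $x\ge x_j-\varepsilon$ and $\chi y>r_j$ selects $a_1$, at a shortfall of $s\varepsilon=r_j/2$. By (5), the event that $H_j$ occurs and $x(\tilde q_j)<x_j-\varepsilon$ has probability at most $C\iota/\varepsilon^2$. Adding the two signs,
$$F_j(r_j)\le C\theta\delta+Cr_j\iota/\varepsilon^2\le C\theta\delta+C\iota/w\le C\theta\delta .$$
This proves (9).

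*The last rater earns little.* Now take $j=N$, $r=r_{N-1}$ and $s=2r/d$. Note that $r^2w=\delta$. Let $\zeta=-\varepsilon$ with $\varepsilon=C\sqrt\iota$, choosing the constant so that (5) gives
$$P(H_N,\ x(\tilde q_N)>x_N-\varepsilon)\ge P(H_N)/2.$$
Every prediction with $x>x_N-\varepsilon$ selects $a_1$ for at least one sign. Fix a sign $\chi$ for which
$$P(H_N,\ \tilde q_N\text{ selects }a_1)\ge P(H_N)/4. \tag{10}$$
Since $s\varepsilon\le Cr\sqrt{\theta\delta w}=C\sqrt\theta\,\delta$, equations (7), (8) and (9) give
$$V_N-V_{N-1}+e_{N-1}\le C\sqrt\theta\,\delta. \tag{11}$$

For item $t$, let $U_t\in\mathbb R^K$ be the payoff vector selected by $\tilde q_N$ minus the one selected by $\tilde q_{N-1}$, averaged over the coins. It is determined before the label is drawn. Thus
$$M=\sum_t\big(U_t(l_t)-q_{N,t}\cdot U_t\big)$$
is a sum of bounded martingale differences.

Let $G_t\ge0$ be the coin-averaged shortfall of the action selected by $\tilde q_{N-1}$, evaluated under $q_{N,t}$. Then $q_{N,t}\cdot U_t\le G_t$, and $\sum_tEG_t=T(V_N-V_{N-1}+e_{N-1})$. Protection gives $M\ge-Cc-\sum_tG_t$ on every sequence. Since $EM=0$, (11) implies
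$$E|M|=2E\max(0,-M)\le C\sqrt{\theta T}. \tag{12}$$

*The last rater risks too much.* Write $U_t=\beta_ta_1+\beta_t'a_2$, where each coefficient is the difference between the two selection probabilities. By (5) and (9),
$$P(H_N,\ \tilde q_{N-1}\text{ selects }a_1)\le C\theta\delta/r+C\iota=o(1).$$
Also, (5) shows that $E[\mathbb 1_{H_N}|\beta'_t|]\le C\iota=o(1)$. Together with (10), the displayed bound gives $E[\mathbb 1_{H_N}\beta_t]\ge\kappa$ for large $T$.

On $H_N$, the payoff $a_1(l)$ has standard deviation at least $\kappa$, because $y$ is nonconstant, $s\to0$, and every label has positive probability. The conditional standard deviation of $U_t(l_t)$ is therefore at least $\kappa\beta_t-C|\beta_t'|$ on $H_N$. Its average over items is bounded below by a positive constant, so $EM^2\ge\kappa T$.

Azuma's inequality gives $EM^4\le CT^2$. By Hölder's inequality,
$$E|M|\ge(EM^2)^{3/2}/(EM^4)^{1/2}\ge\kappa\sqrt T .$$
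For small enough $\theta$, this contradicts (12). □

**Remark:** The range of $c$ is nearly the largest possible. In a model with $S$ types, suppose $c\ge S\sqrt{2T\log T}+1$, and output $q_j$ whenever the solvency test allows it. Expected impacts are nonnegative by properness. By Hoeffding's inequality, all type counts stay within $\sqrt{2T\log T}$ of their means with probability $1-O(T^{-2})$. No test then fails, so the information loss is $O(1)$.

## 6. CONCLUSION AND FUTURE WORK

Protecting every target changes what a limiter can learn from honest raters. Under squared error alone, each informative rater can be used at a bounded cost. Under all losses at once, almost nothing can be used until the posteriors span the label space. After that point almost everything can be used, and $1/2$ is the smallest exponent of $T$ that bounds the cost for every number of raters.

Several questions remain. We have not determined the best exponent for a fixed $N$ and $K\ge3$, which lies between $\alpha_N$ and $1/2$. Our upper bound also grows linearly with $N$, and we do not know whether this is necessary.

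Theorem 4 assumes that the earlier raters are honest. An attacker who rates early has bounded impact, but she may cause an honest successor to fail the solvency test. We have also not analyzed raters' incentives under the Decoy Limiter.

Finally, the rank barrier comes from protecting every bet on the label. A system with partial knowledge of its users could protect a smaller family, such as decisions that depend only on the expected number of stars. It would be useful to know which families allow a single thumbs-up to count.
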